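# The Sampling Threshold for Recovering Third Order Tensors of Low Triple Rank or Low CP Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many random entries are needed to identify a generic third order tensor of given triple rank. Two conditions are necessary: there must be at least as many observed entries as free parameters, and each slice must contain at least $r^2$ of them, where $r$ is the triple rank. We prove that with high probability these conditions are also sufficient, once the first is strengthened by a factor $1+o(1)$. This holds whenever the three sides are comparable and the number of parameters is a vanishing fraction of the number of entries. For an $n\times n\times n$ tensor with $\sqrt{2\log n}\le r=o(n)$, the threshold is $(3+o(1))nr^2$. The same theorem holds for every CP rank $R=o(n^2)$, with $R$ in place of $r^2$.

**Key words.** Triple decomposition, CP decomposition, tensor recovery, sample complexity, algebraic matroid.

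## 1 Introduction

A low rank model allows a tensor to be recovered from some of its entries. Qi, Chen, Bakshi and Zhang [18] introduced the triple decomposition for this purpose. They proposed a recovery method, proved that its iterates converge to a stationary point if they are bounded, and compared it numerically with CP and Tucker recovery. This leaves a basic question open: how many entries must be observed before the model has only one solution?

In this paper, we answer this question for generic tensors. Let $R=r^2$ for triple rank $r$, or let $R$ be the CP rank. Let $d$ be the dimension of the model. Reveal the entries in random order. Let $\tau$ be the first time at which every slice contains $R$ revealed entries, and let $m_*$ be the first time at which the tensor is uniquely determined. We prove that, with high probability,
$$\max\{d,\tau\}\le m_*\le\max\{(1+o(1))d,\ \tau\}.$$
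The rank may be fixed or growing, and it may be so large that all unfoldings have full rank.

It is known that $d+1$ generic linear measurements identify a generic point of a $d$-dimensional model [5], but entries are far from generic measurements. Recovery from entries was related to rigidity theory and algebraic matroids in [19, 12]. For CP rank, Ashraphijuo and Wang [2] gave sufficient sample sizes of order at least $n^2$. The closest result is due to Hamaguchi and Tanigawa [10]. For *fixed* CP rank $R$, they showed that $n\log n+(R+o(1))n\log\log n$ random entries suffice. In that case our theorem gives the exact time, whose second coefficient is $R-1$.

The triple decomposition is a tensor ring with three cores, and its dimension was studied in [4]. The completion guarantee in [11] uses low rank unfoldings, and the geometric theory in [8] assumes that $r^2$ is at most every side length. We know of no earlier sharp threshold for triple rank, or for growing CP rank.

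Several of our steps adapt ideas from graph rigidity. Lew, Nevo, Peled and Raz [15] proved a hitting time theorem in fixed dimension by finding a large rigid set and extending it. Peled and Peleg [17] established the analogue of our two regimes in dimensions $o(\sqrt n)$. Our specialization of the factors resembles the rigid partitions of [13], and our passage from local to global uniqueness follows Tanigawa's use of redundant vertices [20].

The central step is a comparison of expected Jacobian ranks when one slice is added. It is in the spirit of the cavity method [1, 6] and of the use of symmetry in erasure coding [14]. It gives the sharp constant without exhibiting a nonzero minor.

The paper is organized as follows. Section 2 defines the two models and states the main theorem. Section 3 studies motions and symmetries of the factors. In Section 4, we determine the rank of a random sample. Section 5 treats the slices with few observations. Uniqueness is proved in Section 6, and Section 7 contains some final remarks.

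## 2 Triple Decomposition, CP Decomposition and the Recovery Problem

A tensor $\mathcal X=(x_{ijt})$ of size $n_1\times n_2\times n_3$ has triple rank at most $r$ if
$$x_{ijt}=\sum_{p,q,s=1}^r a_{iqs}b_{pjs}c_{pqt}.$$
Regarding the slices of the three factors as $r\times r$ matrices, we may write this as
$$x_{ijt}=\operatorname{tr}(A_iB_jC_t).\tag{1}$$

We treat two models together. In the *triple model*, the matrices in (1) range over $\mathbb M=\mathbb C^{r\times r}$, and $R=r^2$. In the *CP model*, they range over the algebra $\mathbb M$ of complex diagonal $R\times R$ matrices, and we put $r=\lceil\sqrt R\rceil$. In both cases $\dim\mathbb M=R$.

Let $S$ be the set of all horizontal, lateral and frontal slices. Put $N=|S|=n_1+n_2+n_3$ and $n=\max\{n_1,n_2,n_3\}$. A *factor list* $\theta=(A_i,B_j,C_t)$ assigns an element of $\mathbb M$ to each slice. For a position $e=(i,j,t)$, let $x_e(\theta)$ be given by (1).

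We call $\theta$ and its tensor *generic* if the $RN$ coordinates of $\theta$ are algebraically independent over $\mathbb Q$. Real factors drawn from any probability density are generic almost surely.

Let $\mathcal V$ be the Zariski closure of the set of tensors (1). In our range of parameters, its dimension is
$$d=R(N-3)+1\quad\text{(triple model)},\qquad d=R(N-2)\quad\text{(CP model)}.$$
This is checked after Lemma 3.3.

**Definition 2.1.** A set $\Omega$ of positions *recovers* $\mathcal X\in\mathcal V$ if no other tensor in $\mathcal V$ agrees with $\mathcal X$ on $\Omega$.

Thus complex solutions and limits of diverging decompositions are also excluded. In particular, for real $\mathcal X$, every global minimizer of the recovery model of [18] then yields $\mathcal X$.

Reveal the positions in uniformly random order. Let $m_*$ be the least number of revealed positions that recovers $\mathcal X$. Let $\tau$ be the least number for which every slice contains $R$ revealed positions. We write *whp* for "with probability tending to one as $n\to\infty$".

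**Theorem 2.2.** *Fix $\kappa\ge2$ and $\varepsilon>0$. Suppose that $n_1,n_2,n_3\ge n/\kappa$ and $1\le R=o(n^2)$. Let $\mathcal X$ be generic in either model. For large $n$, every order satisfies $m_*\ge\max\{d,\tau\}$. Furthermore, whp,*
$$m_*\le\max\{(1+\varepsilon)d,\ \tau\}.$$

**Corollary 2.3.** *Let $n_1=n_2=n_3=n$ and $c_*=1/(2-\log3)\approx1.11$.*

(a) *If $R\le c\log n$ for a constant $c<c_*$, then $m_*=\tau$ whp. For fixed $R$, we have $m_*=n\log n+(R-1)n\log\log n+O(n)$ in probability.*

(b) *If $c_*\log n\le R=o(n^2)$, then $m_*=(3+o(1))nR$ whp.*

From now on, the hypotheses of Theorem 2.2 hold, $\varepsilon\le1$, and $n$ is sufficiently large. Note that $r=o(n)$. We fix a small constant $\delta=\delta(\kappa)\le1/(10\kappa)$, to be chosen in Lemma 5.1. Statements about horizontal slices apply to the other modes by cyclic symmetry.

## 3 Motions and Symmetries of the Factors

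For $H\subseteq S$, let $[H]$ be the set of positions whose three slices belong to $H$. For $Z\subseteq S$, write $\Omega-Z=\Omega\cap[S\setminus Z]$. We call $H$ *large* if $|S\setminus H|\le\delta n$. A set $F$ of positions is *thick on $H$* if, in every slice of $H$, it contains at least nine tenths of the positions of $[H]$.

A *motion* of $\Omega$ at $\theta$ is a list $(\dot A_i,\dot B_j,\dot C_t)$ such that
$$\operatorname{tr}(\dot A_iB_jC_t+A_i\dot B_jC_t+A_iB_j\dot C_t)=0\qquad\text{for }(i,j,t)\in\Omega.\tag{2}$$
It is *trivial on $H$* if there are $P,Q,W\in\mathbb M$ such that, on the slices of $H$,
$$\dot A_i=PA_i-A_iQ,\qquad\dot B_j=QB_j-B_jW,\qquad\dot C_t=WC_t-C_tP.\tag{3}$$
A list of the form (3) satisfies (2) at every position.

Unless stated otherwise, $\theta$ is generic. Let $\operatorname{rk}\Omega$ be the rank of the linear system (2). Let $\operatorname{cl}\Omega$ be the set of positions whose equations follow from (2). These notions do not depend on the generic list chosen, and they respect permutations of the slices within each mode. By the Jacobian criterion, $e\in\operatorname{cl}\Omega$ exactly when $x_e$ is algebraic over $\mathbb Q(x_f:f\in\Omega)$.

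For $F\subseteq[H]$, let $\operatorname{def}_HF$ be the dimension of the space of motions of $F$ on $H$, modulo trivial ones. Ranks cannot increase under specialization of $\theta$. Hence $\operatorname{def}_HF=0$ as soon as all motions are trivial at one special factor list.

The *link of a horizontal slice $i$ in $H$* is the bipartite graph of all $(j,t)$ with $j,t\in H$ and $(i,j,t)\in\Omega$. We say that $i$ is *attached* to $H$ if the products $B_jC_t$ over this link span $\mathbb M$. In that case, a motion that vanishes on $H$ also vanishes at $i$.

**Lemma 3.1.** *Let $D$ be the dimension of the span of the products $B_jC_t$ over the edges of a bipartite graph.*

(a) *If the graph is a forest with at least $R$ edges, then $D=R$.*

(b) *If disjoint sets $J_1,\dots,J_r$ of lateral slices have $\nu_1,\dots,\nu_r$ neighbours, then $D\ge\min\{R,\sum_p\min\{r,\nu_p\}\}$.*

**Proof** It suffices to exhibit special factors. On a forest, we can prescribe arbitrary invertible products by working outward from a root in each component. Since $\mathbb M$ has a basis of invertible elements, (a) follows.

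For (b) in the triple model, let $\mathbf e_1,\dots,\mathbf e_r$ be the standard basis. Take $B_j=\mathbf e_p\mathbf e_1^T$ for $j\in J_p$, and $C_t=\mathbf e_1\mathbf c_t^T$, where any $r$ of the vectors $\mathbf c_t$ are independent. The edges at $J_p$ contribute $\min\{r,\nu_p\}$ independent matrices supported on row $p$.

In the CP model, any edges $(j_s,t_s)$, $1\le s\le k\le R$, give independent products. Indeed, let the $s$-th diagonal entry of $B_j$ be the indicator of $j=j_s$, and that of $C_t$ the indicator of $t=t_s$. □

**Lemma 3.2.** *There is a factor list of size $2r\times2r\times2r$ at which every motion of the set of all positions is trivial, and the products from any two cyclically consecutive modes span $\mathbb M$.*

**Proof** For the CP model, we use Lickteig's theorem [16]: if $s\ne3$, the closure of the set of complex $s\times s\times s$ tensors of rank at most $R$ has dimension $\min\{R(3s-2),s^3\}$. For $s=2r$, the motions at a generic list therefore form a space of dimension $2R$, as do the trivial ones. The products span by Lemma 3.1(b).

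For the triple model, use the matrix units $E_{11},\dots,E_{r1},E_{11},\dots,E_{1r}$ in each mode. Apply (2) to the slices $B_p=E_{p1}$ and $C_q=E_{1q}$. This gives
$$\dot A_i+A_iQ+PA_i=0\quad\text{for all }i,$$
where column $p$ of $Q$ is $\dot B_p\mathbf e_1$ and row $q$ of $P$ is $\mathbf e_1^T\dot C_q$. Similar formulas hold in the other modes.

After subtracting a trivial motion, we may therefore assume that $\dot A_i=U_1A_i$, $\dot B_j=U_2B_j$ and $\dot C_t=U_3C_t$. The same equations now give
$$U_1A_i+A_iU_2+(U_3)_{11}A_i=0.$$
Taking $A_i=E_{p1}$ and reading the first column shows that $U_1$ is scalar. By symmetry, all three matrices are scalar, and their sum is zero. Such a motion is trivial. □

The next lemma shows that a nearly complete set of positions has few motions. The exponent of $\gamma$ will be important.

**Lemma 3.3.** *Let $H$ be large. Suppose that $F\subseteq[H]$ is thick on $H$ and omits a fraction $\gamma\le2^{-34}$ of $[H]$. Then*
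$$\operatorname{def}_HF\le16\gamma^2nR.$$

**Proof** Delete the slices in which $F$ omits more than a fraction $\sqrt\gamma$ of the positions. At most a fraction $\sqrt\gamma$ of each mode is deleted. Let $H'$ be the remaining set. Within $[H']$, each slice omits at most a fraction $\xi=2\sqrt\gamma\le2^{-16}$.

By thickness, the link in $H'$ of a deleted slice has $r$ rows with at least $r$ edges each. By Lemma 3.1(b), this slice is attached to $H'$ through $F$. Hence it suffices to bound $\operatorname{def}_{H'}(F\cap[H'])$.

Partition each mode of $H'$ independently at random into $2r$ classes of nearly equal size. All class sizes lie between $L$ and $O(L)$, where $L=\Theta(n/r)\to\infty$. A *block* is the product of one slice with one class from each of the other modes. Call a block *bad* if $F$ omits at least half of it.

Suppose that at most a fraction $\sqrt\xi$ of a population is marked. A random subset of size $s\ge L$ has at least $s/4$ marked elements with probability at most
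$$2^s\xi^{s/8}\le\xi^{L/16}.$$
In a fixed slice, call a row *heavy* if it omits more than a fraction $\sqrt\xi$. At most a fraction $\sqrt\xi$ of the rows are heavy. In a bad block, either at least a quarter of the rows are heavy, or some other row omits at least a quarter of its positions in the block. So a block is bad with probability $O(L\xi^{L/16})$.

Since $n^2=O(L^2R)$, there is a partition whose bad blocks contain at most
$$O(L^3\xi^{L/16})\,nR\le\xi^4nR$$
positions. Add these positions to $F\cap[H']$. It remains to show that the resulting set has only trivial motions on $H'$.

Specialize the factors by giving each class the corresponding matrix of Lemma 3.2. Let $i,i'$ be horizontal slices in the same class. Every block is more than half full, so the links of $i$ and $i'$ share an edge $(j,t)$ in every pair of classes. Subtracting the two equations (2) gives
$$\operatorname{tr}\big((\dot A_i-\dot A_{i'})B_jC_t\big)=0.$$
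These products span $\mathbb M$, so $\dot A_i=\dot A_{i'}$. Thus a motion is constant on each class. Every triple of classes occurs, and Lemma 3.2 shows that the motion is trivial. □

In particular,
$$\operatorname{def}_H[H]=0\quad\text{for every large }H.\tag{4}$$
The list (3) vanishes only if $P=Q=W$ is central in $\mathbb M$. This is immediate in the CP model, and in the triple model it already holds for the matrix units of Lemma 3.2. Therefore $\dim\mathcal V=\operatorname{rk}[S]=d$.

We now turn to exact symmetries. Let $G$ be the set of triples $(\phi_1,\phi_2,\phi_3)$ of linear maps of $\mathbb M$ satisfying
$$\operatorname{tr}\big(\phi_1(A)\phi_2(B)\phi_3(C)\big)=\operatorname{tr}(ABC)\quad\text{for all }A,B,C.$$
These maps are injective, hence invertible, and any two determine the third.

Identify a position with the indicator vector in $\mathbb Z^S$ of its three slices. Let $\operatorname{lat}F$ be the set of positions in the subgroup generated by $F$.

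**Lemma 3.4.** *Let $F\subseteq[H]$ meet every slice of $H$, and let a linear map $\phi_v$ be given for each $v\in H$. If $(\phi_i,\phi_j,\phi_t)\in G$ for all $(i,j,t)\in F$, then the same holds on $\operatorname{lat}F$.*

**Proof** We first recall the description of $G$; see [9]. For a triple in $G$, there is an invertible linear map $\psi$ with $\phi_1(A)\phi_2(B)=\psi(AB)$. It follows that $\phi_1(I)$ and $\phi_2(I)$ are invertible, and that $A\mapsto\phi_1(A)\phi_1(I)^{-1}$ is an algebra automorphism. This automorphism is inner in the triple model and permutes the diagonal in the CP model. Hence the elements of $G$ act, respectively, as
$$(PAQ^{-1},\,QBW^{-1},\,WCP^{-1})\qquad\text{or}\qquad(D_1\pi(A),\,D_2\pi(B),\,D_3\pi(C)),$$
where $D_1D_2D_3=I$.

In the triple model, fix representatives for the invertible matrices modulo scalars. In terms of these, there are unique expressions
$$\phi_i(A)=\alpha_iP_iAQ_i^{-1},\qquad\phi_j(B)=\alpha_jQ_jBW_j^{-1},\qquad\phi_t(C)=\alpha_tW_tCP_t^{-1}.$$
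Membership in $G$ means that $Q_i=Q_j$, $W_j=W_t$, $P_t=P_i$ and $\alpha_i\alpha_j\alpha_t=1$. In the CP model, it means that $\pi_i=\pi_j=\pi_t$ and $D_iD_jD_t=I$.

Each condition says that $(i,j,t)$ is in the kernel of a homomorphism from $\mathbb Z^H$ to an abelian group. For an equality of labels, use the free abelian group on the labels. So all conditions pass from $F$ to $\operatorname{lat}F$. □

## 4 The Rank of a Random Sample

Let independent uniform positions arrive at the times of a Poisson process of rate one. Let $\Omega_m$ be the set of positions that have arrived by time $m$. The first arrivals of the positions occur in uniformly random order. Arrivals in disjoint sets of positions are independent.

### 4.1 Adding One Slice

We first show that a sample slightly larger than the number of parameters has nearly full rank.

**Theorem 4.1.** *If $R\to\infty$, then $\mathbb E\operatorname{rk}\Omega_{(1+\varepsilon)RN}=(1-o(1))RN$.*

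**Proof** Delete slices one at a time, always from a longest mode, until $k_0=\lceil\sqrt{rn}\rceil$ slices remain. The ratios of the side lengths stay at most $\kappa$. For the format with $k$ slices, let $\rho_k(m)$ be the expected rank of a uniform Poisson sample of mean size $m$.

The derivative $\rho_k'(m)$ is the probability that a fresh uniform position is outside the closure of the sample. So $\rho_k$ is nondecreasing and concave. By symmetry, *every fixed position* is outside the closure with this same probability.

Consider the step from $k-1$ to $k$. Suppose that the new slice is horizontal, and that the new format is $\ell_1\times\ell_2\times\ell_3$. Put
$$\beta=k/\ell_1\in(1,3\kappa],\qquad m=kRx,\qquad1\le x\le1+\varepsilon.$$
The new slice receives a sample of mean size $\beta Rx\ge R$. We expose the whole sample in three stages.

First, expose the positions outside the new slice. Their expected rank is $\rho_{k-1}(m-\beta Rx)$.

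Second, expose a sample of mean size $R$ in the new slice. The earlier equations do not involve the new factor, so the rank increases by at least the dimension of the span of the products $B_jC_t$. Take $r$ disjoint sets of $\lfloor\ell_2/r\rfloor$ lateral slices. The number of neighbours of each is binomial, with mean
$$\ell_3\left(1-\exp\left(-\frac{\lfloor\ell_2/r\rfloor R}{\ell_2\ell_3}\right)\right)=(1-o(1))r$$
and variance at most $r$. By Lemma 3.1(b), the expected increase is at least $(1-\eta)R$, where $\eta=o(1)$ uniformly for $k\ge k_0$.

Third, raise the mean size in the new slice continuously from $R$ to $\beta Rx$. The current sample is always contained in the final sample. Hence a fresh position in this slice increases the rank with probability at least $\rho_k'(m)$.

Together, the three stages give
$$\rho_k(m)\ge\rho_{k-1}(m-\beta Rx)+(1-\eta)R+(\beta x-1)R\,\rho_k'(m).\tag{5}$$

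Put $f_k(x)=\rho_k(kRx)/(kR)\in[0,1]$ and $\vartheta=(k-\beta)/(k-1)$. Then (5) reads
$$kf_k(x)\ge(k-1)f_{k-1}(\vartheta x)+1-\eta+(\beta x-1)f_k'(x).$$
By concavity,
$$(k-1)f_{k-1}(\vartheta x)\ge(k-1)f_{k-1}(x)-(\beta-1)x f_{k-1}'(\vartheta x).$$
Since $x\ge1$, we have $\beta x-1\ge(\beta-1)x$. Therefore
$$kf_k(x)-(k-1)f_{k-1}(x)\ge1-\eta+(\beta-1)x\,\Delta'(x),\tag{6}$$
where $\Delta(x)=f_k(x)-\vartheta^{-1}f_{k-1}(\vartheta x)$.

The new slice increases the rank by at most its number of arrivals. Thus
$$0\le kf_k(x)-(k-1)f_{k-1}(\vartheta x)\le\beta x,$$
and so $\Delta(x)=O(1/k)$ uniformly in $x$. Integration by parts gives
$$\int_1^{1+\varepsilon}x\,\Delta'(x)\,dx=O(1/k).$$

Now integrate (6) and sum over $k_0<k\le N$. We obtain
$$\varepsilon Nf_N(1+\varepsilon)\ge N\int_1^{1+\varepsilon}f_N(x)\,dx\ge\varepsilon(1-\eta)(N-k_0)-O(\log N).$$
As $k_0=o(N)$, this proves that $f_N(1+\varepsilon)=1-o(1)$. □

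### 4.2 A Large Rigid Set of Slices

A few more observations remove all nontrivial motions on a large set. This remains true after some slices are discarded.

**Proposition 4.2.** *Suppose that $m\ge(1+\varepsilon)RN$ and $m/n\to\infty$. Then whp $\Omega=\Omega_m$ has the following properties.*

(a) *For every $Z\subseteq S$ with $|Z|\le\sqrt n$, the set $\operatorname{lat}(\Omega-Z)$ is thick on some large set disjoint from $Z$.*

(b) *For every $T\subseteq S$ with $|T|\le3$, there is a large set disjoint from $T$ on which every motion of $\Omega-T$ is trivial.*

**Proof** Divide the time into three rounds. The first has length $m(1+\varepsilon/2)/(1+\varepsilon)$, and the other two have equal lengths. Whp each of the last two has at least $cm$ arrivals, where $c=c(\varepsilon)>0$. Fix $\gamma>0$, sufficiently small in terms of $c$, $\kappa$ and $\delta$.

After the first round, the rank is whp at least $RN-o(m)$. If $R\to\infty$, this follows from Theorem 4.1 and Markov's inequality. If $R$ is bounded, it follows from $RN=o(m)$. The general case follows by passing to subsequences.

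Whp each slice has $O(m/n+\log n)$ arrivals. Hence the same rank bound holds, simultaneously for all $Z$ with $|Z|\le\sqrt n$, after the positions meeting $Z$ are discarded.

Fix such a $Z$, and discard all later arrivals meeting it as well. Call a position *settled* if it belongs to both $\operatorname{cl}$ and $\operatorname{lat}$ of the current sample. Adding an unsettled position increases the rank or enlarges the generated lattice.

The lattice can be enlarged at most $2N$ times. Indeed, its covolume in its real span is at least one. A step that increases its dimension multiplies the covolume by at most $\sqrt3$, and any other enlargement divides it by at least two. So only $o(m)$ unsettled positions can be added in the second round.

As long as more than a fraction $\gamma$ of all positions are unsettled, an arrival is unsettled and avoids $Z$ with probability at least $\gamma/2$. By Chernoff's inequality, this persists throughout the round with probability at most $e^{-c'm}$, for a constant $c'>0$. There are only $e^{O(\sqrt n\log n)}$ choices of $Z$. Thus whp, for each $Z$, at most a fraction $\gamma$ remains unsettled.

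Let $H$ consist of the slices outside $Z$ in which at most one twentieth of the positions are unsettled. At most $20\gamma N+\sqrt n\le\delta n$ slices are omitted. The settled positions are thick on $H$ and omit at most a fraction $2\gamma$ of $[H]$. This proves (a).

For (b), take $Z=T$ and keep this $H$ fixed in the third round. Let $F$ be the intersection of $[H]$ with the current closure, and let $u=\operatorname{def}_HF$. By Lemma 3.3, initially $u\le64\gamma^2nR$.

The same lemma shows that $F$ omits at least a fraction $\frac14\sqrt{u/(nR)}$ of $[H]$. The set $[H]$ contains at least two thirds of all positions, and an arrival in $[H]\setminus F$ decreases $u$. So the number of arrivals needed to reach $u=0$ is stochastically dominated by a sum of independent geometric variables with means
$$6\sqrt{nR/u},\qquad1\le u\le64\gamma^2nR.$$
The sum of these means is at most $96\gamma nR$.

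A geometric variable $Y$ of mean $\mu$ satisfies $\mathbb Ee^{sY}\le e^{2s\mu}$ when $0\le s\mu\le1/2$. Taking $s=1/(12\sqrt{nR})$, we see that $cm$ arrivals fail with probability at most
$$\exp\left(\frac{192\gamma nR-cm}{12\sqrt{nR}}\right)\le e^{-c''\sqrt n},$$
for a constant $c''>0$. A union bound over the $O(n^3)$ choices of $T$ proves (b). □

## 5 Attaching the Remaining Slices

Let $\hat\tau$ be the first time $m$ at which $\Omega_m$ has $R$ positions in every slice. We choose a time $m_1$ according to the size of $r$.

If $r\ge\log^2n$, put $m_1=(1+\varepsilon)RN$.

If $r<\log^2n$, define $\lambda_0$ by $\Pr(\mathrm{Po}(\lambda_0)<R)=n^{-0.9}$, where $\mathrm{Po}(\lambda)$ is a Poisson variable of mean $\lambda$. Put
$$m_1=\max\{n\lambda_0,(1+\varepsilon)RN\},\qquad m_2=n\log^5n.$$
Here $0.9\log n\le\lambda_0=O(R+\log n)$, so $m_1\le m_2$. The $n$ slices of a longest mode receive independent samples, so whp $\hat\tau>n\lambda_0$. By Chernoff's inequality, whp $\hat\tau\le m_2$.

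In both cases Proposition 4.2 applies to $m_1$, and whp
$$\max\{m_1,\hat\tau\}=\max\{(1+\varepsilon)RN,\hat\tau\}.\tag{7}$$

Call a slice *firmly attached* to $H$ if, through $\Omega_{m_1}$, it is attached to $H\setminus T$ for every set $T$ of at most three slices.

**Lemma 5.1.** *The constant $\delta$ can be chosen so that, for every fixed large $H$ and every fixed slice $v$, the probability that $v$ is not firmly attached to $H$ is at most $q$. Here $q=n^{-2}$ if $r\ge\log^2n$, and $q=n^{-3/4}$ otherwise.*

**Proof** Put $\lambda=m_1/n$. Since $N\ge(1+2/\kappa)n$, we have $\lambda\ge(1+2/\kappa)R$. The link of $v$ in $H$ receives a Poisson number of arrivals of mean at least $\mu=(1-2\kappa\delta)\lambda$. Choose $\delta$ small enough that $\mu\ge(1+1/\kappa)R$.

Suppose that $r\ge\log^2n$, and fix $T$. Split one side of the link in $H\setminus T$ into $r$ nearly equal classes. The number of neighbours of each class is binomial, with mean at least $(1+1/\kappa-o(1))r$. Lemma 3.1(b), Chernoff's inequality and a union bound give a failure probability of at most $n^{O(1)}e^{-cr}\le n^{-2}$, with $c=c(\kappa)>0$.

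Suppose that $r<\log^2n$. Counting pairs and triples of arrivals gives
$$\Pr\big(\text{by time }m_2\text{, the link of }v\text{ has a repeated edge or a component with three or more edges}\big)=O(n^{-2}\log^{15}n).\tag{8}$$
Outside this event, the link is a forest of maximum degree at most two. By Lemma 3.1(a), $R+6$ arrivals in $H$ then give firm attachment.

Let $p=\Pr(\mathrm{Po}(\lambda)<R)$. We have $p\le n^{-0.9}$, and also $p\le e^{-c\lambda}$ for some $c=c(\kappa)>0$. Require $2\kappa\delta\le c/10$. Comparing Poisson probabilities term by term yields
$$\Pr(\mathrm{Po}(\mu)<R+6)\le7\lambda^6e^{2\kappa\delta\lambda}p\le7\lambda^6p^{0.9}\le7\lambda^6n^{-0.81}.$$
Since $\lambda=O(\log^4n)$, this and (8) prove the claim. □

Let $\langle H\rangle$ be the set obtained from $H$ by repeatedly adding slices that are firmly attached to the current set.

**Proposition 5.2.** *Whp there is a set $H_*$, omitting at most $\sqrt n$ slices, with the following properties.*

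(a) *$H_*\subseteq\langle H\rangle$ for every large $H$.*

(b) *Every slice of $H_*$ is firmly attached to $H_*$.*

(c) *Every slice is attached to $H_*$ through the sample at time $\max\{m_1,\hat\tau\}$.*

**Proof** Let $Y$ be a set of at most two slices. Call $H\subseteq S\setminus Y$ *$Y$-closed* if it is large and no slice outside $H\cup Y$ is firmly attached to it.

The links in $H$ of different slices outside $H$ use disjoint sets of positions. So the probability that some $Y$-closed set omits at least $\sqrt n$ slices of $S\setminus Y$ is at most
$$\sum_{z\ge\sqrt n}\binom Nzq^z\le\sum_{z\ge\sqrt n}(3e\,n^{-1/4})^z\le2^{-\sqrt n}.$$
Whp this happens for no $Y$.

When it does not happen for $Y$, the intersection of two $Y$-closed sets is large, and hence is again $Y$-closed. Since $S\setminus Y$ is $Y$-closed, there is a smallest such set $H_Y$. Both this event and $H_Y$ depend only on the arrivals avoiding $Y$.

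Put $H_*=H_\emptyset$. For large $H$, the set $\langle H\rangle$ is $\emptyset$-closed, which gives (a). If $v\in H_*$ were not firmly attached to $H_*$, then $H_*\setminus\{v\}$ would be $\emptyset$-closed. This gives (b).

The set $H_*\setminus Y$ is $Y$-closed, so $H_Y\subseteq H_*$. Consequently, a slice of $Y$ outside $H_*$ is not firmly attached to $H_Y$.

If $r\ge\log^2n$, take $Y=\{v\}$ and condition on the arrivals avoiding $v$. By Lemma 5.1, the probability that $H_*\ne S$ is at most $Nq+o(1)=o(1)$. Then (c) follows from (b).

Otherwise, take $Y=\{u,v\}$ with $u,v$ in different modes, and condition on the arrivals avoiding $Y$. The links of $u$ and $v$ in $H_Y$, and the arrivals common to $u$ and $v$, are independent. A common arrival occurs by time $m_2$ with probability $O(m_2/n^2)$.

Summing over pairs, the probability that a position of $\Omega_{m_2}$ lies in two slices outside $H_*$ is $O(q^2m_2)+o(1)=o(1)$. By (8), whp all links at time $m_2$ are forests. So at time $\max\{m_1,\hat\tau\}$, each slice outside $H_*$ has a link in $H_*$ that is a forest with at least $R$ edges. Lemma 3.1(a) gives (c). □

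## 6 Uniqueness and the Sampling Threshold

The absence of nontrivial motions does not exclude distant solutions. We now exclude them by using the fact that any three slices can be discarded.

**Theorem 6.1.** *Suppose that $\Omega=\Omega_{m_1}$ satisfies the conclusions of Proposition 4.2, and that $H_*$ is as in Proposition 5.2(a), (b). Let $\Omega'\supseteq\Omega$ be a set through which every slice is attached to $H_*$. Then $\Omega'$ recovers every generic tensor.*

**Proof** Let $\theta$ be generic, and put $K=\mathbb Q(x_e(\theta):e\in\Omega')$. Let $\sigma$ be a field automorphism of $\mathbb C$ fixing $K$. The list $\theta'=\sigma\theta=(A_i',B_j',C_t')$ is generic and gives the same observed entries. We will show that it gives the same tensor.

*Step 1: discarding three slices.* Let $|T|\le3$, and put $H'=H_*\setminus T$. By Proposition 4.2(b), a motion of $\Omega-T$ vanishes on a large set $H$ after a trivial motion is subtracted.

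Follow the construction of $\langle H\rangle$. Each added slice outside $T$ is attached to the earlier slices outside $T$. So the motion vanishes on $\langle H\rangle\setminus T\supseteq H'$. Therefore
$$[H']\subseteq\operatorname{cl}(\Omega-T).\tag{9}$$

Let $K_T\subseteq\mathbb C$ be the algebraic closure of the field generated by the coordinates of $\theta$ outside $T$. The coordinates of $\theta$ in $T$ are algebraically independent over $K_T$.

For $e\in[H']$, (9) shows that $x_e(\theta)$ is algebraic over the entries in $\Omega-T$. These entries lie in $K_T$ and are fixed by $\sigma$. Hence $x_e(\theta')\in K_T$.

Consider the variety of factor lists on $H'$ that have the same entries on $[H']$ as $\theta'$. It is defined over $K_T$ and contains the orbit of $\theta'|_{H'}$ under the identity component of $G$. By (4), its tangent space at $\theta'|_{H'}$ is that of the orbit. So the orbit is open in an irreducible component of the variety. As $K_T$ is algebraically closed, its points are dense in that component. We have proved that
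$$\text{for some }g\in G,\text{ all coordinates of }g\theta'\text{ on }H_*\setminus T\text{ lie in }K_T.\tag{10}$$

*Step 2: a linear map at each slice.* Let $i\in H_*$ be horizontal, and let $\Lambda$ be its link in $H_*$ through $\Omega$. Define
$$\mathcal L(A)=\big(\operatorname{tr}(AB_jC_t)\big)_{(j,t)\in\Lambda},\qquad\mathcal L'(A)=\big(\operatorname{tr}(AB_j'C_t')\big)_{(j,t)\in\Lambda}.$$
Both maps are injective, and $\mathcal L(A_i)=\mathcal L'(A_i')$.

Replacing $\theta'$ by $g\theta'$ does not change the image of $\mathcal L'$. By (10), this image is defined over $K_{\{i\}}$. Let $\omega$ be a linear form over $K_{\{i\}}$ that vanishes on it. Then $\omega\circ\mathcal L$ has coefficients in $K_{\{i\}}$ and vanishes at $A_i$, so it is zero. Thus $\mathcal L$ and $\mathcal L'$ have the same image.

Put $\phi_i=(\mathcal L')^{-1}\mathcal L$. Then $A_i'=\phi_i(A_i)$, and
$$\operatorname{tr}\big(\phi_i(A)B_j'C_t'\big)=\operatorname{tr}(AB_jC_t)\qquad\text{for all }A\in\mathbb M,\ (j,t)\in\Lambda.\tag{11}$$
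Define $\phi_v$ in the same way for all $v\in H_*$.

*Step 3: compatibility at an observed position.* Let $(i,j,t)\in\Omega\cap[H_*]$. Take $T=\{i,j,t\}$, and let $g=(g_1,g_2,g_3)$ be as in (10).

Since $i$ is attached to $H_*\setminus T$, the equations (11) for the edges avoiding $T$ already determine $\phi_i$. Written in terms of $g\theta'$, they have coefficients in $K_T$. So $g_1\phi_i$ is defined over $K_T$, and likewise $g_2\phi_j$ and $g_3\phi_t$. It follows that the polynomial
$$\operatorname{tr}\big(\phi_i(A)\phi_j(B)\phi_t(C)\big)-\operatorname{tr}(ABC)$$
has coefficients in $K_T$. It vanishes at $(A_i,B_j,C_t)$ because $(i,j,t)$ is observed. By algebraic independence it vanishes identically. Thus $(\phi_i,\phi_j,\phi_t)\in G$.

*Step 4: one symmetry for all slices.* Apply Proposition 4.2(a) with $Z=S\setminus H_*$, and then Lemma 3.4. We obtain a large set $H\subseteq H_*$ on which the positions satisfying $(\phi_i,\phi_j,\phi_t)\in G$ are thick.

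The links of two parallel slices of $H$ through these positions share an edge. Two members of a triple in $G$ determine the third, so $\phi_v$ is constant on each mode of $H$. Hence $\theta'=g\theta$ on $H$ for a single $g\in G$.

Suppose that this equality holds on some set, and that $i$ is attached to that set through $\Omega'$. Then
$$\operatorname{tr}\big((g_1^{-1}A_i'-A_i)B_jC_t\big)=0$$
for a spanning family of products, so the equality also holds at $i$. It therefore extends to $\langle H\rangle\supseteq H_*$, and then to all slices. Consequently, $\sigma x_e(\theta)=x_e(\theta)$ for every position $e$.

*Step 5: conclusion.* The elements of $\mathbb C$ fixed by all automorphisms over $K$ are those of $K$. So for each $e$ there are polynomials $p_e,q_e$ over $\mathbb Q$ such that
$$q_e(x_{\Omega'})\,x_e=p_e(x_{\Omega'}),\qquad q_e\big(x_{\Omega'}(\theta)\big)\ne0.$$
The identity holds at the generic list $\theta$, hence on all of $\mathcal V$. Any tensor in $\mathcal V$ with the same observed entries therefore has the same entry at $e$. □

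**Proof of Theorem 2.2** If fewer than $d$ positions are revealed, their Jacobian has smaller rank than the Jacobian of all entries. Both ranks are constant near a generic list. By the constant rank theorem, we can change the tensor while keeping the observed entries fixed.

If a horizontal slice $i$ has fewer than $R$ observations, there is a nonzero $D\in\mathbb M$ with $\operatorname{tr}(DB_jC_t)=0$ at all of them. Replacing $A_i$ by $A_i+D$ preserves the data. It changes the tensor, since the products $B_jC_t$ span $\mathbb M$. Hence $m_*\ge\max\{d,\tau\}$. For real factors, both constructions give real tensors.

For the upper bound, Propositions 4.2 and 5.2, Theorem 6.1 and (7) show that whp the sample at time $\max\{(1+\varepsilon)RN,\hat\tau\}$ recovers $\mathcal X$. There are exactly $\tau$ distinct positions at time $\hat\tau$. Whp there are at most $(1+2\varepsilon)d$ at time $(1+\varepsilon)RN$, because $d=(1-o(1))RN$. As $\varepsilon$ is arbitrary, the theorem follows. □

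**Proof of Corollary 2.3** Here $d=(3-o(1))nR$. Put $h(x)=x-1-\log x$, so that $h(3)=1/c_*$.

For (a), choose $x>3$ with $c\,h(x)<1$. By Stirling's formula, a given slice has exactly $R-1$ arrivals by time $xnR$ with probability at least $n^{-c\,h(x)-o(1)}$. The $n$ horizontal slices are independent, so whp one of them does. Hence $\tau\ge(x-o(1))nR$, and Theorem 2.2 gives $m_*=\tau$.

For fixed $R$, collecting $R$ copies of each of $n$ coupons takes $n\log n+(R-1)n\log\log n+O(n)$ draws in probability [7]. Apply this to each mode; whp no position is repeated by then.

For (b), fix $x>3$. By Chernoff's inequality, a slice has fewer than $R$ distinct positions at time $xnR$ with probability at most $e^{-(h(x)-o(1))R}=o(1/n)$. So whp $\tau\le(x+o(1))nR$, and Theorem 2.2 applies. □

## 7 Concluding Remarks

In this paper, we have shown that, up to a factor $1+o(1)$, the parameter count and the coverage of slices are the only obstructions to recovering a generic tensor from random entries. Triple rank $r$ and CP rank $r^2$ have asymptotically the same threshold. This suggests comparing the two models at these ranks in experiments.

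The theorem concerns uniqueness for exact data, and it does not provide an efficient algorithm.Two questions remain open. One is the range in which $R$ is a fixed positive multiple of $n^2$, where the extension estimate used in Theorem 4.1 is no longer asymptotically exact. The other is whether $(1+\varepsilon)d$ in Theorem 2.2 can be replaced by $d+1$.
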